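# Sequence Submodularity with Repetition: From Orderings to Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequence submodular maximization, the edges of a directed hypergraph record which orders of items are useful, and a submodular function scores the edges that a sequence respects. The standard problem forbids showing an item twice. This costs nothing on acyclic graphs, but it matters once edges disagree about the order. We ask what an efficient algorithm can achieve if each item may be shown $t$ times.

For edges of size at most $r$ and no length limit, we find the exact answer under the Unique Games Conjecture. The best approximation ratio is the probability that a random permutation of $r$ elements has fewer than $t$ descents, and it is attained by playing one random ordering in a loop. Repetition also helps without extra length: on graphs with $n$ items and sequences of length $n$, it breaks the barrier of $1/2$ that holds for orderings. Finally, for any length limit and degree $\Delta$, it improves the known ratio $1/(r\Delta+1)$ to $\Omega(1/(r^{1/t}\Delta))$. For fixed $t$, this is optimal up to logarithmic factors when $\Delta>t$ and $r$ is large compared with $\log^2\Delta$.

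## 1 Introduction

### 1.1 Preliminaries and Related Work

A function $h:2^E\to\mathbb R_{\ge0}$ is **submodular** if the gain $h(e\mid A)=h(A+e)-h(A)$ of an element $e\notin A$ never increases as $A$ grows. It is **monotone** if all gains are non-negative, and **modular** if they do not depend on $A$. We access $h$ through a value oracle and assume, without loss of generality, that $h(\varnothing)=0$.

Tschiatschek et al. (2017) scored a sequence by applying such a function to the forward edges it induces in an acyclic graph. Mitrovic et al. (2018) extended the model to arbitrary graphs and hypergraphs. Mitrovic et al. (2019) sharpened the guarantee of their greedy algorithm to $1/(r\Delta+1)$, where $r$ is the largest edge size and $\Delta$ is a degree bound. These guarantees concern sequences without repetition.

When every item is used once and $h$ is modular, the problem is an ordering constraint satisfaction problem. A random ordering has ratio $1/r!$, and Guruswami et al. (2011) proved this optimal under the Unique Games Conjecture (UGC) of Khot (2002).

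The closest work with repetition is the Restricted Common Supersequence problem of Clifford et al. (2010). There, a given multiset of letters must be arranged to contain many given strings as subsequences. The objective is modular and the multiplicities are arbitrary, so the worst case includes having one copy of each letter. We study how the answer changes with the number of copies.

### 1.2 Problem Description

Let $V$ be a set of $n$ items. An edge is a non-empty sequence of at most $r$ distinct items, and $E$ is the set of edges. For a sequence $\sigma$, which may repeat items, define
$$E(\sigma)=\{e\in E: e\text{ is a subsequence of }\sigma\},\qquad f(\sigma)=h(E(\sigma)),$$
where $h$ is monotone and submodular. Given $k$ and $t$, the goal is to maximize $f$ over sequences of length at most $k$ in which each item occurs at most $t$ times. The problem of Mitrovic et al. (2018) is the case $t=1$. An *ordering* contains every item exactly once.

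For example, take three lectures $A,B,C$. Suppose each of their six orders teaches something different, and let $h$ count edges. The ordering $ABC$ has value 1. The sequence $ABCCBA$ has value 4, while $ABCABC$ has value 5.

We use the degrees of Mitrovic et al. (2018). Let $N(e)$ be $e$ without its first item, except that $N(e)=e$ for a self-loop (an edge of size one). The in-degree of $v$ counts the edges with $v\in N(e)$, and out-degrees are defined symmetrically. The smaller of the maximum in-degree and the maximum out-degree is $\Delta$.

### 1.3 Our Contributions

For independent uniform variables $U_1,\dots,U_r\in[0,1]$, let
$$P_r(L)=\Pr[U_1+\dots+U_r\le L].$$
For an integer $t$, the quantity $r!\,P_r(t)=\sum_{j\le t}(-1)^j\binom rj(t-j)^r$ is a sum of Eulerian numbers. It counts the permutations of $r$ elements with fewer than $t$ descents (Tanny, 1973). We prove three main results.

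- For $k\ge tn$, the optimal ratio is exactly $P_r(t)$ under the UGC. The hardness holds even against the best sequence without repetition.
- For graphs with $k=n$, allowing $t=2$ raises the achievable ratio from $1/2$ to $1/2+c$, for an absolute constant $c>0$.
- For every $k$, the factor $r$ in the greedy guarantee can be replaced by $O(r^{1/t})$, and by a constant once $t!\ge r$. The exponent $1/t$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Paper Organization.** Section 2 states the algorithms and theorems, and Section 3 proves them. Section 4 evaluates the bounds for the edge sizes used in applications.

## 2 Theoretical Results

### 2.1 Long Sequences

Our first algorithm does not look at the edges.

> **Algorithm 1: Loop.** Draw a uniformly random ordering $\pi$. Return the first $\min\{k,tn\}$ entries of $\pi\pi\pi\cdots$.

**Theorem 2.1.** *The expected value of Loop is at least $P_r(t)\,h(E)$ if $k\ge tn$, and at least $(P_r(k/n)-r^2/n)\,h(E)$ otherwise.*

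Let $\bar P_r$ be the least concave function on $[0,\infty)$ that is at least $P_r$. Let $t(\sigma)$ be the largest multiplicity of an item in $\sigma$.

**Theorem 2.2.** *Assume the UGC, and fix $r\ge2$ and $\varepsilon>0$. For modular $h$ with $h(E)\le1$, it is NP-hard to distinguish the following cases.*

- *Yes: some ordering has value at least $1-\varepsilon$.*
- *No: every sequence $\sigma$ satisfies $f(\sigma)\le\min\{P_r(t(\sigma)),\ \bar P_r(|\sigma|/n)\}+\varepsilon$.*

The function $P_r$ is convex up to $r/2$ and concave afterwards. Hence $\bar P_r(L)=P_r(L)$ for $L\ge L_r$, where $L_r$ maximizes $P_r(L)/L$. Here $L_2=\sqrt2$ and $r/2\le L_r\le(1/2+o(1))r$. The two theorems therefore give the following.

**Corollary 2.3.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For $k\ge tn$, the optimal polynomial-time ratio is $P_r(t)$. With no cap on repetitions and $k=\lceil Ln\rceil$ for a fixed $L\ge L_r$, the supremum of the achievable ratios is $P_r(L)$.*

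It matters how the repeats are arranged. For $r=3$ and $t=2$, Loop induces an edge with probability $5/6$. Two independent orderings give $3/4$, and a uniform shuffle of all $2n$ copies gives $47/90$. Thus the threshold is not the random-ordering threshold of the problem obtained by treating copies as separate items.

The same numbers describe how much repetition can raise the optimum.

**Observation 2.4.** *Raising the cap from $1$ to $t$ multiplies the optimum by at most $\min\{t^r,r!\}$. The factor can be as large as $r!\,P_r(t)$, which is $(1-o(1))t^r$ for fixed $t$ as $r\to\infty$.*

### 2.2 General Graphs with No Extra Length

Now let $r=2$ and $k=n$. For $t=1$, the optimal ratio under the UGC is $1/2$. For $t\ge2$, each repeat must be paid for by omitting an item, but this trade is still worthwhile.

List the non-loop edges in any order, and let $w(e)$ be the gain of $e$ over its predecessors. Degrees in the next algorithm are weighted by $w$, and $q$ is a large absolute constant.

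> **Algorithm 2: Drop-and-Repeat.** If $n<q$, search exhaustively. Otherwise return the best of these candidates.
>
> 1. A random ordering.
> 2. For each $j\le n/2$: omit the $j$ items of least total degree, put the $j$ items of greatest total degree at both ends, and order the rest randomly between them.
> 3. The items whose out-degree exceeds their in-degree, followed by the others, with each part in random order.
> 4. Minimize $\sum_{(u,v)}w(u,v)(1-\langle z_u,z_v\rangle)$ over unit vectors with non-negative inner products and $\sum_{u,v}\langle z_u,z_v\rangle\le2n^2/q$. Split $V$ into cells using $q$ random hyperplanes through the origin. Take cells in decreasing order of internal weight per item until they hold at least $3n/4$ items. Run Loop on these items with length $n$.

**Theorem 2.5.** *There is a constant $c>0$ such that Algorithm 2 has ratio at least $1/2+c$ for $r=2$, $k=n$ and every $t\ge2$.*

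In particular, some lower limit on $L$ is necessary in Corollary 2.3.

### 2.3 Hypergraphs of Bounded Degree

We now allow any $k$. By reversing the edges and the output if necessary, we may assume that $\Delta$ bounds the in-degrees. Let $\kappa=\max\{1,(r/t!)^{1/t}\}$.

> **Algorithm 3: Sample-and-Concatenate.**
>
> 1. Start with $F=\varnothing$. Among the remaining edges of size at most $k/2$, repeatedly add one maximizing $h(e\mid F)/|e|$. Stop when $\sum_{e\in F}|e|\ge2\Delta k$ or no such edge remains.
> 2. Sample each edge of $F$ independently with probability $p=1/(14\Delta\kappa)$.
> 3. Keep a sampled edge $e$ unless (a) its first item lies in $N(e')$ for another sampled edge $e'$, (b) some item of $N(e)$ lies in $N(e')$ for $t$ other sampled edges, or (c) the other sampled edges have total size above $k/2$.
> 4. List the distinct first items of the kept non-loop edges, followed by $N(e)$ for each kept edge $e$. Return the better of this sequence and the best single edge of size at most $k$.

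**Theorem 2.6.** *Algorithm 3 has ratio at least $1/(60\Delta\kappa)$, even against sequences of length $k$ with unlimited repetition.*

**Theorem 2.7.** *For every $t\ge2$ there is a constant $C_t$ with the following property. Fix $\Delta>t$ and $r\ge C_t\log^2\Delta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio above*
$$\frac{C_t\log^3(r\Delta)}{\Delta\,r^{1/t}},$$
*even for modular $h$ and against the best sequence without repetition.*

**Remarks.** Some lower bound on $r$ is needed, since Theorem 2.1 gives a guarantee independent of $\Delta$ for long sequences. The condition $\Delta>t$ is also needed: otherwise event (b) never occurs, and Algorithm 3 works with $\kappa=1$.

## 3 Proofs

### 3.1 Proofs of Theorem 2.1 and Observation 2.4

We begin with a standard fact.

**Observation 3.1.** *Let $g$ be submodular with $g(\varnothing)=0$. Order a set $X$, and let $w(e)$ be the gain of $e$ over its predecessors. Then $w(X)=g(X)$, and $w(Y)\le g(Y)$ for all $Y\subseteq X$. Hence a random $Y\subseteq X$ containing each element with probability $p$ satisfies $\mathbb E\,g(Y)\ge p\,g(X)$. If $g$ is monotone, probability at least $p$ suffices.*

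*Proof.* The gain of $e\in Y$ over its predecessors in $Y$ is at least $w(e)$. Sum over $Y$ and take expectations. If $g$ is monotone, the weights are non-negative. ∎

*Proof of Theorem 2.1.* By Observation 3.1, it suffices to bound the probability that a fixed edge $(v_1,\dots,v_j)$ is induced.

Suppose $k\ge tn$. Generate $\pi$ by giving each item an independent uniform offset $\theta_v\in[0,1)$, and show $v$ at times $\theta_v,\theta_v+1,\dots,\theta_v+t-1$. The successive waiting times for $v_1,\dots,v_j$ are $\theta_{v_1}$, $(\theta_{v_2}-\theta_{v_1})\bmod 1$, and so on. These are independent and uniform. The edge is induced exactly when their sum is below $t$, which has probability $P_j(t)\ge P_r(t)$.

Suppose $k<tn$. The positions of $v_1,\dots,v_j$ in $\pi$ are independent uniform elements of $[n]$, conditioned on being distinct. The conditioning changes probabilities by at most $\binom r2/n$. Without it, the waiting times are distributed as $\lceil nU_i\rceil$. Since $P_r$ is 1-Lipschitz, they sum to at most $k$ with probability at least $P_r((k-r)/n)\ge P_r(k/n)-r/n$. Finally, $\binom r2+r\le r^2$. ∎

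*Proof of Observation 2.4.* Keeping one random occurrence of each item preserves an induced edge with probability at least $t^{-r}$. Randomly ordering the distinct items preserves it with probability at least $1/r!$. Observation 3.1 gives the upper bound. For the lower bound, take $n=r$ and $k=tr$, let all $r!$ orderings be edges, let $h$ count edges, and apply Theorem 2.1. ∎

### 3.2 Proof of Theorem 2.2

We first show that no sequence beats Loop on independently drawn items. We then build edges that follow a hidden ordering but look like a mixture of independent draws.

The first lemma rests on the counting behind a known fact: cyclic words have the most distinct subsequences (Hirschberg and Régnier, 2000).

**Lemma 3.2.** *Let $z_1,\dots,z_r$ be independent, identically distributed items whose expected multiplicity in $\sigma$ is $L$. Then $(z_1,\dots,z_r)$ is a subsequence of $\sigma$ with probability at most $P_r(L)$.*

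*Proof.* Consider a word $\omega$ over $N$ letters. Embed a subsequence of length $r$ as early as possible, at positions $p_1<\dots<p_r$, and set $p_0=0$. Let $g_i\in[N]$ be the number of distinct letters in positions $(p_{i-1},p_i]$.

The letter at $p_i$ is new in this range, so $p_{i-1}$ and $g_i$ determine $p_i$. Thus $(g_1,\dots,g_r)$ determines the subsequence, and $\sum_i g_i\le|\omega|$. The unit cubes $\prod_i(g_i-1,g_i]$ are disjoint and lie in $\{y\in[0,N]^r:\sum_i y_i\le|\omega|\}$. Hence $\omega$ has at most $N^rP_r(|\omega|/N)$ distinct subsequences of length $r$.

Now draw $N$ independent items $z_1,\dots,z_N$. Form $\omega$ by replacing each entry $z$ of $\sigma$ with the list of indices $i$ having $z_i=z$. If $(z_{i_1},\dots,z_{i_r})$ is a subsequence of $\sigma$, then $(i_1,\dots,i_r)$ is one of $\omega$. So the probability $p$ in the lemma satisfies
$$N(N-1)\cdots(N-r+1)\,p\le N^r\,\mathbb E\,P_r(|\omega|/N).$$
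As $N\to\infty$, the law of large numbers gives $|\omega|/N\to L$, and the claim follows. ∎

The rest of the proof follows the plan of Guruswami et al. (2011). From them we take the use of many scales, the cutting of a solution into intervals, and the decoding through intervals. We use a direct martingale estimate to compare the joint behavior of all copies of the items.

Order $\Omega=\{0,\dots,B-1\}^D$ lexicographically. To define two distributions on $(x_1,\dots,x_r)\in\Omega^r$, choose $j\in[D]$ and $y\in\Omega$ uniformly, and give every $x_s$ the first $j-1$ digits of $y$.

- Under $\mu$, digit $j$ of $x_s$ is $y_j+s\bmod B$, and all later digits are independent and uniform.
- Under $\nu$, all digits from $j$ on are independent and uniform.

Each $x_s$ is uniform under both. Under $\mu$, we have $x_1<\dots<x_r$ with probability at least $1-r/B$.

For $G:\Omega^R\to[0,1]$, let $TG(x)$ be the expected value of $G$ after each coordinate of $x$ is independently resampled with probability $\gamma$. Write $G=\sum_{S\subseteq[R]}G_S$ for the orthogonal (Efron–Stein) decomposition. Let $\mathrm{Inf}_i(G)=\sum_{S\ni i}\|G_S\|_2^2$, and let $\mathrm{Inf}_i^{\le\ell}(G)$ be the same sum restricted to $|S|\le\ell$.

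**Lemma 3.3.** *For all $G_1,\dots,G_r:\Omega^R\to[0,1]$,*
$$\Big|\mathbb E_{\mu^{\otimes R}}\prod_sTG_s(x_s)-\mathbb E_{\nu^{\otimes R}}\prod_sTG_s(x_s)\Big|\le\frac{r^2}{\gamma\sqrt D}.$$

*Proof.* First consider functions $g_s:\Omega\to[0,1]$, and put $S=\sum_s\sqrt{\operatorname{Var}g_s}$. Let $M_j$ be conditional expectation on the first $j$ digits. Given $j$, the expectations of $\prod_s g_s(x_s)$ under $\mu$ and $\nu$ are $\mathbb E_y\prod_sa_s(y)$ and $\mathbb E_y\prod_sb_s(y)$. Here $a_s$ is $M_jg_s$ with digit $j$ shifted by $s$, and $b_s=M_{j-1}g_s$.

Replace the $a_s$ by the $b_s$ one at a time. The difference $a_s-b_s$ has mean zero and norm $\|(M_j-M_{j-1})g_s\|_2$. The other factors lie in $[0,1]$, so their product is within $L_2$-distance $S$ of the product of their means. Thus this step costs at most $S\|(M_j-M_{j-1})g_s\|_2$.

The squares of these martingale increments sum over $j$ to $\operatorname{Var}g_s$. Averaging over $j$ and applying Cauchy–Schwarz gives
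$$\Big|\mathbb E_\mu\prod_sg_s(x_s)-\mathbb E_\nu\prod_sg_s(x_s)\Big|\le\frac{S^2}{\sqrt D}\le\frac r{\sqrt D}\sum_s\operatorname{Var}g_s.$$

Now replace $\mu$ by $\nu$ in one of the $R$ coordinates at a time, applying this bound with the other coordinates fixed. Each $x_s$ stays uniform throughout, so coordinate $i$ costs at most $rD^{-1/2}\sum_s\mathrm{Inf}_i(TG_s)$. The lemma follows because $\sum_i\mathrm{Inf}_i(TG_s)\le\max_d d(1-\gamma)^{2d}\le1/\gamma$. ∎

We use the following consequence of the Majority Is Stablest theorem for product spaces (Mossel et al., 2010) and Gaussian hypercontractivity. Put $\rho=(1-\gamma)^2$.

**Fact 3.4.** *For every $\Omega$, $\gamma\in(0,1)$ and $\zeta>0$, there are $\tau>0$ and $\ell$, independent of $R$, with the following property. If $G:\Omega^R\to[0,1]$ has $\mathrm{Inf}_i^{\le\ell}(G)\le\tau$ for all $i$, then $\|TG\|_2^2\le(\mathbb EG)^{2/(1+\rho)}+\zeta$.*

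**The reduction.** A unique game is a bipartite graph on $U\cup W$ with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $a$ satisfies $uv$ if $\pi_{uv}(a(v))=a(u)$. The UGC says that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.

View the edges as a distribution on pairs $(u,v)$. We may assume that $v$ is uniform: split each $v$ into $\deg v$ clones that share each of its edges equally. This does not change the value.

Choose the parameters in the following order.

1. Set $\gamma=\varepsilon/(3r)$.
2. Take $\beta>0$ with $r^3\beta^{(1-\rho)/(1+\rho)}\le\varepsilon/4$, and set $K=\lceil2r/\beta\rceil+1$.
3. Take $B\ge\max\{3r/\varepsilon,2/\beta\}$, and $D$ with $2^{Kr}r^2/(\gamma\sqrt D)\le\varepsilon/4$.
4. Take $\tau,\ell$ from Fact 3.4 with $\zeta=\varepsilon/(4r^2K)$.
5. Take $\delta\le\varepsilon/(3r)$ small enough for Lemma 3.6 below.

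The items are the pairs in $W\times\Omega^R$. Define $x^{uv}$ by $(x^{uv})_i=x_{\pi_{uv}(i)}$. To draw a tuple $(z_1,\dots,z_r)$, first draw $u$ and $(x_1,\dots,x_r)\sim\mu^{\otimes R}$. Then, independently for each $s$, draw $v_s$ given $u$, obtain $\tilde x_s$ by resampling each coordinate of $x_s$ with probability $\gamma$, and set $z_s=(v_s,\tilde x_s^{uv_s})$. Every tuple of distinct items becomes an edge weighted by its probability, and $h$ is total weight.

**The Yes case.** Given a good labeling $a$, sort the items $(v,x)$ by the key $x_{a(v)}$. Except with probability $r\delta+r\gamma+r/B\le\varepsilon$, the keys of $z_1,\dots,z_r$ are the $a(u)$-th coordinates of $x_1,\dots,x_r$ and strictly increase. The tuple is then an induced edge.

**The No case.** Fix any sequence $\sigma$. For $v\in W$, let $m_v$ be the average multiplicity of the items $(v,x)$. Let $m_u=\mathbb E[m_v\mid u]$, so that $\mathbb E\,m_u=|\sigma|/n$. For an interval $I$ of positions in $\sigma$, define
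$$F_{v,I}(x)=\mathbf 1[(v,x)\text{ occurs in }I],\qquad F_{u,I}(x)=\mathbb E_{v\mid u}F_{v,I}(x^{uv}).$$

Suppose $m_u\le r$. Give each position a mass equal to the probability, given $u$, that $z_1$ is the item in that position. Each mass is at most $1/B\le\beta/2$, and the total is $m_u$. We can therefore cut $\sigma$ into at most $K$ intervals of mass at most $\beta$, which we call the *$u$-intervals*. They satisfy $\mathbb EF_{u,I}\le\beta$ and $\sum_I\mathbb EF_{u,I}\le r$.

Call such a $u$ *smooth* if $\mathrm{Inf}_i^{\le\ell}(F_{u,I})\le\tau$ for every $i$ and every $u$-interval $I$, and *rough* otherwise.

**Lemma 3.5.** *Given a smooth $u$, the tuple is a subsequence of $\sigma$ with probability at most $\min\{P_r(t(\sigma)),\bar P_r(m_u)\}+3\varepsilon/4$.*

*Proof.* Say there is a *tie* if $z_s$ and $z_{s'}$ occur in a common $u$-interval for some $s\ne s'$. By Cauchy–Schwarz and Fact 3.4, a tie has probability at most
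$$\sum_{s<s'}\sum_I\mathbb E\big[TF_{u,I}(x_s)\,TF_{u,I}(x_{s'})\big]\le r^2\sum_I\|TF_{u,I}\|_2^2\le r^2\big(r\beta^{\frac{1-\rho}{1+\rho}}+K\zeta\big)\le\frac\varepsilon2.$$

Let $\mathcal A$ be the event that there are $u$-intervals $I_1<\dots<I_r$ with $z_s$ occurring in $I_s$ for every $s$. If the tuple is a subsequence, then either $\mathcal A$ or a tie occurs. Conversely, $\mathcal A$ implies that the tuple is a subsequence.

The *type* of an item is the set of $u$-intervals in which it occurs. The event $\mathcal A$ depends only on the types of $z_1,\dots,z_r$. These equal $\theta_1,\dots,\theta_r$ with probability $\mathbb E\prod_sTG_{\theta_s}(x_s)$, where
$$G_\theta(x)=\Pr_{v\mid u}[(v,x^{uv})\text{ has type }\theta].$$
There are at most $2^{Kr}$ tuples of types. By Lemma 3.3, replacing $\mu$ with $\nu$ changes $\Pr[\mathcal A]$ by at most $\varepsilon/4$.

Under $\nu^{\otimes R}$, condition on $j$ and $y$ in every coordinate. The items $z_s$ become independent and identically distributed. Their conditional expected multiplicity $m$ satisfies $m\le t(\sigma)$ and $\mathbb Em=m_u$. By Lemma 3.2, $\Pr[\mathcal A]\le\mathbb EP_r(m)$. This is at most $P_r(t(\sigma))$ by monotonicity, and at most $\bar P_r(m_u)$ by Jensen's inequality. ∎

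**Lemma 3.6.** *If $\delta$ is small enough in terms of $r,\tau,\ell,\varepsilon$, then $u$ is rough with probability at most $\varepsilon/4$.*

*Proof.* Call $v$ *light* if $m_v\le4r/\tau$. Let $\Lambda(v)$ be the set of coordinates $i$ with $\mathrm{Inf}_i^{\le\ell}(F_{v,I})\ge\tau/2$ for at least one interval $I$. We first bound $|\Lambda(v)|$ for light $v$.

Give mass $|\Omega|^{-R}$ to each position holding an item $(v,x)$, and zero to the others. Cut $\sigma$ by alternately taking a maximal interval of mass at most $\tau/16$ and then a single position. This gives at most $K'=2\lceil64r/\tau^2\rceil+1$ pieces.

For any interval $I$, let $I'$ be the union of the pieces contained in it. Then $I\setminus I'$ has mass at most $\tau/8$, so $\|F_{v,I}-F_{v,I'}\|_2^2\le\tau/8$. The square root of $\mathrm{Inf}_i^{\le\ell}$ is a seminorm bounded by the $L_2$ norm. Hence every $i\in\Lambda(v)$ has $\mathrm{Inf}_i^{\le\ell}(F_{v,I'})\ge\tau/8$ for one of at most $K'^2$ intervals $I'$. The low-degree influences of each function sum to at most $\ell$, so $|\Lambda(v)|\le Q:=8\ell K'^2/\tau$.

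Label each rough $u$ with a coordinate $i$ that witnesses its roughness on an interval $I$. Label each $v$ with a random member of $\Lambda(v)$, if there is one. By convexity,
$$\mathbb E_{v\mid u}\,\mathrm{Inf}^{\le\ell}_{\pi_{uv}^{-1}(i)}(F_{v,I})>\tau,$$
so $\pi_{uv}^{-1}(i)\in\Lambda(v)$ with probability at least $\tau/2$ given $u$. By Markov's inequality, $v$ fails to be light with probability at most $\tau/4$. The labeling thus has expected value at least $\Pr[u\text{ rough}]\cdot\tau/(4Q)$. This is at most $\delta$, so $\delta\le\varepsilon\tau/(16Q)$ suffices. ∎

*Proof of Theorem 2.2.* It remains to average over $u$ in the No case. If $t(\sigma)>r$, the bound $P_r(t(\sigma))=1$ is trivial. Otherwise every $u$ has $m_u\le r$, and Lemmas 3.5 and 3.6 give $f(\sigma)\le P_r(t(\sigma))+\varepsilon$.

For the other bound, note that $\bar P_r(m_u)=1$ whenever $m_u>r$. The same lemmas therefore give $f(\sigma)\le\mathbb E\bar P_r(m_u)+\varepsilon\le\bar P_r(|\sigma|/n)+\varepsilon$. ∎

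### 3.3 Proof of Theorem 2.5

We first show that a random ordering can be close to its worst case only if $h$ is almost modular. The lemma is in the spirit of the random-set bounds of Feige et al. (2011).

**Lemma 3.7.** *In a graph without self-loops, a uniformly random ordering $\pi$ satisfies, for every $X\subseteq E$,*
$$h(X)+h(E\setminus X)-h(E)\le16\big(\mathbb Ef(\pi)-h(E)/2\big).$$

*Proof.* Denote the left side by $\lambda(X)$. The function $\lambda$ is non-negative, submodular and invariant under complement, and $\lambda(\varnothing)=0$. Let $A\subseteq V$ be uniformly random, and let $Z$ be the set of edges from $A$ to $V\setminus A$. Observation 3.1 gives $\lambda(X)\le4\,\mathbb E\lambda(X\cap Z)$.

By submodularity,
$$\lambda(Z)-\lambda(X\cap Z)\ge\sum_{e\in Z\setminus X}\big[h(e\mid Z-e)-h(e\mid E\setminus Z)\big].$$
Condition on $e\in Z$, and move every item except the two ends of $e$ to the other side. The resulting edge set $Z'$ has the same conditional law as $Z$, and $Z'\cap Z=\{e\}$. Hence $h(e\mid E\setminus Z)\le h(e\mid Z'-e)$, and each term has non-negative expectation. So $\mathbb E\lambda(X\cap Z)\le\mathbb E\lambda(Z)$.

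Finally, shuffle $A$ and $V\setminus A$ separately. Let $\pi_1$ put $A$ first and $\pi_2$ put it last. Both are uniform orderings, and $Z=E(\pi_1)\setminus E(\pi_2)$. By the properties of $\lambda$, we get $\lambda(Z)\le\lambda(E(\pi_1))+\lambda(E(\pi_2))$. Reversing an ordering complements its edge set, so $\mathbb E\lambda(E(\pi))=2\,\mathbb Ef(\pi)-h(E)$. Combining the three bounds proves the lemma. ∎

*Proof of Theorem 2.5.* Assume $n\ge q$, scale so that $h(E)=1$, and let $\sigma^*$ be optimal. Suppose that every candidate has expected value below $(1/2+c)f(\sigma^*)\le1/2+c$. We derive a contradiction. All constants in $O(\cdot)$ are absolute. By Observation 3.1, the value of a sequence is at least the $w$-weight of the non-loop edges it induces.

*Candidate 1.* Let $E_0$ be the set of self-loops and $E'=E\setminus E_0$. An ordering and its reverse have total value at least $1+h(E_0)$. Hence $h(E_0)=O(c)$, $f(\sigma^*)\ge1-O(c)$, and $w(E')=h(E')\ge1-O(c)$. Apply Lemma 3.7 to $E'$ with $X=E(\sigma^*)\cap E'$. It gives $h(E'\setminus X)=O(c)$, so the edges missed by $\sigma^*$ weigh $O(c)$.

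*Candidate 2.* Let $j$ be the number of items repeated in $\sigma^*$. Then $j\le n/2$, and $\sigma^*$ omits at least $j$ items. The omitted items have total degree $O(c)$, so the bottom $j$ items do too.

The candidate for this $j$ induces every edge that touches the top $j$ items and avoids the bottom $j$. Its expected weight is therefore at least
$$w(E')/2+\deg(\text{top})/4-\deg(\text{bottom}).$$
So the top $j$ items, and hence the repeated items, have total degree $O(c)$. Removing the repeats from $\sigma^*$ and appending the omitted items gives an ordering $\pi^*$ whose backward edges weigh $O(c)$.

*Candidate 3.* For $A\subseteq V$, let $b(A)$ be the weight leaving $A$ minus the weight entering it. This is the sum over $A$ of out-degree minus in-degree, so the candidate has expected weight $(w(E')+\max_Ab(A))/2$. Thus $b(A)\le O(c)$ for all $A$.

It follows that the edges crossing any prefix of $\pi^*$, in either direction, weigh $O(c)$. Cut $\pi^*$ into $q$ blocks of size at most $2n/q$. The edges between blocks weigh $O(qc)$.

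*Candidate 4.* Assigning orthogonal unit vectors to these blocks shows that the semidefinite program has value $O(qc)$. A random hyperplane separates unit vectors of inner product $x$ with probability $\arccos(x)/\pi\le\sqrt{1-x}$ (Goemans and Williamson, 1995). By Cauchy–Schwarz, the weight $Y$ between cells satisfies $\mathbb EY=O(q\sqrt{qc})$.

Two vectors share a cell with probability $(1-\arccos(x)/\pi)^q$. This function is convex on $[0,1]$, so it is at most $2^{-q}+x$. The squared cell sizes therefore have expected sum at most $3n^2/q$, and the largest cell size $H$ satisfies $\mathbb EH\le n\sqrt{3/q}$.

The selected cells have internal weight at least $\frac34(w(E')-Y)$. They hold between $3n/4$ and $3n/4+H$ items, so Loop uses each item at most twice. By Theorem 2.1 and $P_2(4/3)=7/9$, the candidate has expected weight at least
$$\frac7{12}-O\big(q^{3/2}\sqrt c+q^{-1/2}\big).$$
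Choosing $q$ large and then $c$ small makes this exceed $1/2+c$, a contradiction. ∎

### 3.4 Proof of Theorem 2.6

Steps 2 and 3 use sampling with alterations, as Bansal et al. (2012) do for sparse packing programs. Rule (a) handles the first items, whose out-degrees may be unbounded.

We first check feasibility. By (a), the first item of a kept non-loop edge occurs once. By (b), every other item occurs at most $t$ times. By (c), the length is at most $k$.

Given that $e$ is sampled, events (a) and (b) have probability at most $p\Delta$ and $r(p\Delta)^t/t!$, respectively. The total size of $F$ is at most $2\Delta k+k/2$, so Markov's inequality bounds the probability of (c) by $5p\Delta$. These three bounds sum to at most $1/2$. Each edge of $F$ is thus kept with probability at least $p/2$. By Observation 3.1, the expected output value $A$ satisfies $A\ge h(F)/(28\Delta\kappa)$.

Let $\sigma^*$ be any sequence of length at most $k$. Since $|e|\le2|N(e)|$, the edges of $E(\sigma^*)$ have total size at most $2\Delta k$. Fewer than $4\Delta$ of them are longer than $k/2$, and together these have value at most $4\Delta A$.

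Let $X$ be the set of the other edges of $E(\sigma^*)$. If step 1 runs out of edges, then $X\subseteq F$. Otherwise the greedy rule gives $h(e\mid F)\le|e|\,h(F)/(2\Delta k)$ for each $e\in X\setminus F$. In both cases $h(X)\le2h(F)$. Therefore
$$f(\sigma^*)\le56\Delta\kappa A+4\Delta A\le60\Delta\kappa A.\qquad∎$$

### 3.5 Proof of Theorem 2.7

We encode values as orders of a small set of items, so that $t$ showings can express at most $t$ values. We then reduce degrees at random, in the spirit of Trevisan (2001). Let $q$ be a power of two in $[2t,4t)$, and let $s$ be the least power of $q$ with $s\ge\log_2(r\Delta)+2$.

**Lemma 3.8.** *For some $g=g(t)$, there are $q$ orderings of $g$ letters such that no sequence using each letter at most $t$ times contains $t+1$ of them.*

*Proof.* Embed $t+1$ orderings in such a sequence. For each letter, two of the embeddings use the same occurrence. So some two of the orderings have a common subsequence of length $l=\lceil g/\binom{t+1}2\rceil$. For two random orderings, this has probability at most $\binom gl/l!$, which tends to zero as $g$ grows. A union bound over pairs finishes the proof. ∎

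We use the following theorem of Chan (2016). Let $G$ be a finite abelian group, let $s\ge3$, and let $C\le G^s$ be a subgroup that is uniform on every pair of coordinates. Consider constraints requiring $s$ distinct variables to lie in a given coset of $C$. For every $\eta>0$, it is NP-hard to distinguish instances of value at least $1-\eta$ from instances of value at most $|C|/|G|^s+\eta$.

Take $G=\mathbb F_q$, and let $C$ consist of the affine functions on an $\mathbb F_q$-vector space with $s$ points, so $|C|=qs$. Replace each constraint by the $qs$ conjunctions describing its satisfying assignments. Any weights can be removed by sampling. For small $\eta$, we obtain a list of $m$ conjunctions, with $m$ as large as we wish, such that:

- in the Yes case, some assignment satisfies at least a $1/(2qs)$ fraction;
- in the No case, every assignment satisfies at most a $2q^{-s}$ fraction.

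In the No case, suppose each variable is given a list of $t$ values. Choosing a random value from each list shows that at most a $2(t/q)^s\le2^{1-s}$ fraction of the conjunctions demand only listed values.

**The reduction.** Make $\Delta m$ copies of each conjunction, for a total of $M=\Delta m^2$. Let $n_x$ be the number of copies containing variable $x$, so $\sum_xn_x=sM$. Set $J=\lfloor r/(sg)\rfloor$.

For each $x$, draw $J$ independent uniform partitions of its $n_x$ copies into groups of size $\Delta$. Give each group $g$ new items, and fix an order of all groups. Identify the values in $\mathbb F_q$ with the orderings of Lemma 3.8.

Each copy becomes an edge that runs through its $sJ$ groups in order. Within a group for $x$, it lists the items in the ordering given by the value it demands of $x$. Edges have size at most $r$, and each item lies in at most $\Delta$ edges. Let $h$ count copies, and let $k=tn$.

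In the Yes case, arrange the items of every group according to the good assignment. This ordering has value at least $M/(2qs)$.

**Lemma 3.9.** *There is a constant $A=A(t)\ge1$ with the following property. Suppose $J\ge As$, and set $\alpha=(s/\Delta)(As/J)^{1/t}$. In the No case, with probability $1-o(1)$, every feasible sequence has value below $\alpha M$.*

*Proof.* We may assume $\alpha\le1$. Note that $\alpha\ge1/(r\Delta)\ge2^{2-s}$. Fix a set $S$ of $\lceil\alpha M\rceil$ copies. Call a group *overloaded* if its members in $S$ demand at least $t+1$ values of its variable. By Lemma 3.8, a feasible sequence can induce all of $S$ only if no group is overloaded.

Rank the values of $x$ by how many members of $S$ demand them, and let $\alpha_xn_x$ be the count for the value of rank $t+1$. At most $2^{1-s}M\le\alpha M/2$ copies demand only values of rank at most $t$. Hence $\sum_x\alpha_xn_x\ge\alpha M/(2q)$. The variables with $\alpha_x\ge\alpha/(4qs)$ contribute at least $\alpha M/(4q)$ to this sum.

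Consider one partition for $x$. Color each member of $S$ by its demanded value, and give all other copies one extra color. The colors in the slots of the partition are distributed as independent draws from their empirical frequencies, conditioned on matching those frequencies exactly. By the method of types, the conditioning event has probability at least $(M+1)^{-(q+1)}$. There are at most $Jsm$ partitions, so passing to independent draws in all of them costs a factor $e^{O(m\log M)}=e^{o(M)}$.

With independent draws, take $t+1$ disjoint parts of a group, each with $b=\lfloor\Delta/(t+1)\rfloor\ge\Delta/(2t+2)$ slots. Part $i$ contains the color of rank $i$ with probability at least $1-e^{-b\alpha_x}$. So the group avoids overload with probability at most $e^{-\psi(b\alpha_x)}$, where
$$\psi(z)=-\ln\big(1-(1-e^{-z})^{t+1}\big).$$

The ratio $\psi(z)/(z\min\{1,z\}^t)$ is positive and continuous for $z>0$, and tends to 1 at both $0$ and $\infty$. It is therefore bounded below by a positive constant depending on $t$. Thus, for some $c_t\in(0,1]$, the probability that no group is overloaded is at most
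$$\exp\Big(o(M)-J\sum_x\frac{n_x}\Delta\psi(b\alpha_x)\Big)\le\exp\big(o(M)-c_t\,\alpha MJ\min\{1,\Delta\alpha/s\}^t\big).$$
With $A=3/c_t$, this equals $\exp(o(M)-3s\alpha M)$. There are at most $(e/\alpha)^{\alpha M+1}\le e^{s(\alpha M+1)}$ choices of $S$, and a union bound completes the proof. ∎

*Proof of Theorem 2.7.* We have $s=O_t(\log(r\Delta))$, so $r\ge C_t\log^2\Delta$ implies $J\ge As$ when $C_t$ is large. By Lemma 3.9, the ratio between the No and Yes values is at most
$$2qs\alpha=O_t\Big(\frac{s^{2+2/t}}{\Delta r^{1/t}}\Big)=O_t\Big(\frac{\log^3(r\Delta)}{\Delta r^{1/t}}\Big).$$
Repeated runs of an algorithm with twice this ratio would distinguish the two cases with bounded error. ∎

## 4 Applications

The recommendation, link prediction and course design models of Mitrovic et al. (2018) use edges of size at most three or four. When the whole catalogue can be shown $t$ times, as in a review schedule or a playlist, Corollary 2.3 gives these optimal worst-case ratios.

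| | $t=1$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|
| $r=2$ | $1/2$ | $1$ | $1$ | $1$ |
| $r=3$ | $1/6$ | $5/6$ | $1$ | $1$ |
| $r=4$ | $1/24$ | $1/2$ | $23/24$ | $1$ |

For large $r$, the central limit theorem shows that the ratio rises from near 0 to near 1 in a window of width $O(\sqrt r)$ around $t=r/2$. About $r/2$ passes are therefore necessary and sufficient for an efficient algorithm to recover a constant fraction of what the best single pass achieves. We have not run experiments.

## 5 Conclusion

Once the edges of a sequence submodular problem can conflict, the rule against repetition affects how well the problem can be approximated. For long sequences, looping one random ordering is optimal under the UGC, and its ratio is given by the Eulerian numbers. For bounded degree, $t$ showings reduce the dependence on the edge size from $r$ to $r^{1/t}$.

Two gaps remain: the logarithmic factors in Theorem 2.7, and the exact ratio when the length limit binds and $k/n<L_r$. For graphs with $k=n$ and $t\ge2$, our results place that ratio between $1/2+c$ and, under the UGC, $\bar P_2(1)=2-\sqrt2$.
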